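\documentclass[12pt]{iopart}
\usepackage{iopams}
\begin{document}

\title{A short derivation of the optimal parameters of the difference map}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The difference map is an iterative method for phase retrieval built from two projections. Elser found the values of its $\gamma$ parameters that minimize the Frobenius norm of its linearization when the two constraint subspaces are randomly oriented. We give a shorter proof. The norm is read off from one $2\times2$ block matrix, and its average follows, exactly in every dimension, from a rotation by $45^\circ$. No integration formula for the orthogonal group is needed. The same block matrix shows that these values are asymptotically optimal for objects made of randomly placed atoms, a statement Elser supported by a non-rigorous argument.
\end{abstract}

\maketitle

\section{Introduction}
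In diffraction experiments the Fourier moduli of an object are measured, and the phases have to be inferred from a second constraint, such as a small support. Given projections $\Pi_1$, $\Pi_2$ onto the two constraint sets, the {\em difference map} \cite{elser1} searches for a common point by iterating
\begin{equation}\label{D}
\fl D=1+\beta(\Pi_1\circ f_2-\Pi_2\circ f_1)\;,\qquad f_i=(1+\gamma_i)\Pi_i-\gamma_i\;,
\end{equation}
with a real step size $\beta\neq0$. If the constraint sets meet orthogonally, the best choice is $\gamma_2=-\gamma_1=1/\beta$ \cite{elser1}. In \cite{elser2} Elser dropped this assumption. He minimized the Frobenius norm of the linearized map, first for a given pair of tangent spaces and then on average over their relative orientation. For a support constraint (S) occupying a fraction $\sigma$ of the dimensions and a Fourier modulus constraint (F) occupying half of them, his main result is that the optimal values in the limit of large dimension are
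\begin{equation}\label{main}
\fl \gamma_{\rm S}^{\rm opt}=-\frac{4+(2+\beta)\sigma+\beta\sigma^2}{\beta(4-\sigma+\sigma^2)}\;,\qquad
\gamma_{\rm F}^{\rm opt}=\frac{6-2\sigma-\beta(2-3\sigma+\sigma^2)}{\beta(4-\sigma+\sigma^2)}\;.
\end{equation}
This paper gives a short proof of (\ref{main}) and of the general formulas for the optimal parameters and the minimal norm.

The proof in \cite{elser2} expands the norm in traces of products of projections. It then averages these by determining the full tensor of fourth moments of a random orthogonal matrix, a method now part of the Weingarten calculus \cite{collins}. Averages of this kind can also be obtained from asymptotic freeness \cite{vdn}, from Selberg's integral \cite{savin}, or from the covariances of the entries of a random projection \cite{perry}. We use none of these. In a suitable basis the only nonlinear quantity in the norm is the sum of squares of an off-diagonal block. Its average involves a single unknown number, which one linear equation determines.

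The ingredients are classical. Block forms for two projections are familiar from Halmos \cite{halmos}. The $45^\circ$ rotation is the standard reason why diagonal entries have twice the variance of off-diagonal ones in the Gaussian orthogonal ensemble (see \cite{mehta}), and the moment it gives here is known \cite{perry}. Summing squared entries over a random set of coordinates is also how Haikin, Zamir and Gavish \cite{haikin} compute second moments of subframes; see \cite{kunisky} for higher moments. In those works the random set is independent of the other projection, which is not the case for the atoms considered below.

Section 2 defines the quantity to be minimized, and Section 3 minimizes it for an arbitrary pair of subspaces. Averages are taken in Section 4, and the results are collected in Section 5. Section 4.2, on atoms, and the Appendix, which corrects a side remark of \cite{elser2} on fixed supports, are not needed for the random matrix result.

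\section{The linearized difference map}
Near a solution the $\Pi_i$ are replaced by the orthogonal projections $\pi_i$ onto the tangent spaces of the constraint sets. These act on $\mathbb{R}^n$, where $n=N$ for real objects on $N$ pixels and $n=2N$ for complex ones. For matrices of any size we write
\begin{equation}
\tr X:=\frac{1}{n}\Tr X\;,\qquad \|X\|^2:=\tr X^{\rm T}X\;,
\end{equation}
and we put $t_i:=\tr\pi_i$. In the variables
\begin{equation}
x:=\beta\gamma_2\;,\qquad y:=-\beta\gamma_1\;,
\end{equation}
the linearization of (\ref{D}) is
\begin{equation}\label{d}
d=1+\beta(\pi_1\pi_2-\pi_2\pi_1)-x\,\pi_1(1-\pi_2)-y\,\pi_2(1-\pi_1)\;.
\end{equation}

Let $\pi_\perp$ be the orthogonal projection onto the sum of the two ranges, and $t_\perp:=\tr\pi_\perp$. As in \cite{elser2}, parameters are called {\em optimal} when they minimize $\|d_\perp\|^2$, or its ensemble average, where $d_\perp:=\pi_\perp d\,\pi_\perp$. The map $d$ preserves the sum of the ranges and is the identity on its orthogonal complement, so
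\begin{equation}\label{shift}
\|d_\perp\|^2=\|d\|^2-1+t_\perp\;.
\end{equation}
Reference \cite{elser2} treats the {\em overconstrained} case, where the ranges are nonzero and meet only at the origin; then $t_\perp=t_1+t_2$.

\section{Norm of the difference map}
Choose an orthonormal basis adapted to $\pi_1$, and name the blocks of $\pi_2$ as follows:
\begin{equation}\label{blocks}
\pi_1=\left(\begin{array}{cc}1&0\\0&0\end{array}\right)\;,\qquad
\pi_2=\left(\begin{array}{cc}1-A&W\\W^{\rm T}&B\end{array}\right)\;.
\end{equation}
Everything will be expressed by the three numbers
\begin{equation}
a:=\tr A\;,\qquad b:=\tr B\;,\qquad w:=\|W\|^2\;.
\end{equation}
The diagonal blocks of $\pi_2^2=\pi_2$ are $A^2+WW^{\rm T}=A$ and $B^2+W^{\rm T}W=B$. Their traces give
\begin{equation}\label{idem}
\|A\|^2=a-w\;,\qquad \|B\|^2=b-w\;.
\end{equation}
If $A$ or $B$ vanishes then so does $W$, and one range contains the other. Apart from this case, and in particular for every overconstrained pair, we therefore have $a>w$ and $b>w$.

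Substituting (\ref{blocks}) into (\ref{d}) gives
\begin{equation}
d=\left(\begin{array}{cc}1-xA&(\beta+x-y)W\\-\beta W^{\rm T}&1-yB\end{array}\right)\;.
\end{equation}
We add the squared norms of the four blocks, using (\ref{shift}) and (\ref{idem}):
\begin{equation}\label{norm}
\fl \|d_\perp\|^2=t_\perp-2ax-2by+(a-w)x^2+(b-w)y^2+w(\beta+x-y)^2+w\beta^2\;.
\end{equation}
For $a,b>w\geq0$ this is a strictly convex quadratic in $(x,y)$. Its unique minimum is where the gradient vanishes:
\begin{equation}\label{normal}
ax-wy=a-\beta w\;,\qquad by-wx=b+\beta w\;.
\end{equation}
Hence
\begin{equation}\label{opt}
\fl \gamma_1^{\rm opt}=-\frac{a(b+w)+\beta w(a-w)}{\beta(ab-w^2)}\;,\qquad
\gamma_2^{\rm opt}=\frac{b(a+w)-\beta w(b-w)}{\beta(ab-w^2)}\;.
\end{equation}
At its minimum a quadratic equals its constant term plus half its linear term, here $t_\perp+2w\beta^2-(a-\beta w)x-(b+\beta w)y$. Thus
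\begin{equation}\label{min}
\fl \min\|d_\perp\|^2=t_\perp+
\frac{-ab(a+b+2w)+2\beta w^2(b-a)+\beta^2w\,[2ab-w(a+b)]}{ab-w^2}\;.
\end{equation}

Reference \cite{elser2} uses instead the traces $t_{12}:=\tr\pi_1\pi_2=\tr(1-A)$ and $t_{1212}:=\tr(\pi_1\pi_2)^2=\tr(1-A)^2$. The translation is
\begin{equation}\label{dict}
a=t_1-t_{12}\;,\qquad b=t_2-t_{12}\;,\qquad w=t_{12}-t_{1212}\;,
\end{equation}
and it turns (\ref{norm}), (\ref{opt}) and (\ref{min}) into the formulas of Section 4 of that paper, up to one misprint. In the arXiv text, the $\beta$ term in the numerator of the general formula for $\gamma_1^{\rm opt}$ has the opposite sign. Its final result (\ref{main}) agrees with the sign in (\ref{opt}).

\section{Ensemble averages}
Expression (\ref{norm}) is linear in $t_\perp$, $a$, $b$ and $w$. The average norm over any ensemble is therefore minimized by the same formulas (\ref{normal})--(\ref{min}), with these four numbers replaced by their averages, provided $\langle a\rangle,\langle b\rangle>\langle w\rangle$.

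\subsection{Random subspaces}
Fix $0<t_1,t_2<1$ and let the relative orientation of the two subspaces be uniformly distributed over the orthogonal group. We may keep $\pi_1$ fixed as in (\ref{blocks}). The matrix $Q:=\pi_2$ then has the same distribution in every orthonormal basis.

Permuting the basis shows that $\langle Q_{ii}\rangle=t_2$, and that $v:=\langle Q_{ij}^2\rangle$ is the same for all $i\neq j$. Counting entries in the blocks,
\begin{equation}\label{ab}
\fl \langle a\rangle=t_1(1-t_2)\;,\qquad \langle b\rangle=(1-t_1)t_2\;,\qquad
\langle w\rangle=t_1(1-t_1)\,nv\;.
\end{equation}
Replacing the basis vectors $e_i,e_j$ by $(e_i\pm e_j)/\sqrt2$ changes $Q_{ij}$ into $(Q_{ii}-Q_{jj})/2$, so $\langle(Q_{ii}-Q_{jj})^2\rangle=4v$. Now every symmetric matrix satisfies
\begin{equation}
n\Tr Q^2-(\Tr Q)^2=\sum_{i<j}\left[(Q_{ii}-Q_{jj})^2+2nQ_{ij}^2\right]\;,
\end{equation}
as one sees by expanding the squares. Since $Q^2=Q$, the left side equals $n^2t_2(1-t_2)$. The right side has average $n(n-1)(n+2)v$. This determines $v$, and (\ref{ab}) becomes
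\begin{equation}\label{product}
\langle w\rangle=\lambda\,\langle a\rangle\langle b\rangle\;,\qquad
\lambda:=\frac{n^2}{(n-1)(n+2)}\;.
\end{equation}
As $\lambda\leq1$, the condition $\langle a\rangle,\langle b\rangle>\langle w\rangle$ holds. For $n\to\infty$ we have $\lambda\to1$, and (\ref{dict}) recovers the averages $\langle t_{12}\rangle=t_1t_2$ and $\langle t_{1212}\rangle\to t_1^2t_2+t_1t_2^2-t_1^2t_2^2$ of \cite{elser2}.

\subsection{Random atoms}
We now take the actual projections of phase retrieval, on a periodic grid of $N$ points in a fixed number $\nu$ of dimensions. The first, $\pi_1=\pi_{\rm S}$, sets the pixels outside a support $S$ to zero. For the second, $\pi_2=\pi_{\rm F}$, we assume as in \cite{elser2} that all Fourier moduli are known and nonzero. If $\phi_q$ are the phases of the solution, $\pi_{\rm F}$ projects each Fourier component onto the tangent of its circle, $\eta_q\mapsto\frac12(\eta_q-\rme^{2\rmi\phi_q}\eta_q^*)$. In real space this reads
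\begin{equation}\label{piF}
\fl (\pi_{\rm F}\eta)_r=\frac12\eta_r-\frac12\sum_{r'}h(r+r')\,\eta_{r'}^*\;,\qquad
h(u):=\frac1N\sum_q\rme^{\rmi(2\phi_q-q\cdot u)}\;.
\end{equation}
For real objects $h$ is real. The only other fact about the phases that we need is Parseval's identity, $\sum_u|h(u)|^2=1$.

For real objects the diagonal entries of $\pi_{\rm F}$ are $\frac12-\frac12h(2r)$. The map $r\mapsto2r$ is at most $2^\nu$-to-one, so the Cauchy--Schwarz inequality gives $\sum_r|h(2r)|\leq(2^\nu N)^{1/2}$. Uniformly in the support and the phases, therefore,
\begin{equation}\label{abS}
a=\frac{|S|}{2N}+\Or(N^{-1/2})\;,\qquad b=\frac{N-|S|}{2N}+\Or(N^{-1/2})\;.
\end{equation}
The block $W$ has entries $-\frac12h(r+r')$ with $r\in S$, $r'\notin S$. Grouping them by $u=r+r'$,
\begin{equation}\label{wS}
\fl w=\frac14\sum_u|h(u)|^2\,g(u)\;,\qquad g(u):=\frac1N\,\#\{r\in S\colon u-r\notin S\}\;.
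\end{equation}
Both formulas also hold for complex objects, where $n=2N$: as a real $2\times2$ matrix, $\eta\mapsto h\eta^*$ has trace zero and its squared entries sum to $2|h|^2$. So $4w$ is a weighted mean of the numbers $g(u)$, which depend only on the support. When these are all nearly equal, the phases do not matter.

In the atomic ensemble $S=\bigcup_{j=1}^M(z_j+K)$, where $K$ is a fixed set of $k$ pixels, such as a $3\times3\times3$ cube, and the $z_j$ are independent uniform grid points. Let $N\to\infty$ with $M/N\to\mu\in(0,\infty)$. A given pixel lies outside $S$ with probability $(1-k/N)^M$, so $\langle|S|\rangle/N\to\sigma:=1-\rme^{-k\mu}$. Unless $r-r'\in K-K$, no atom can cover both $r$ and $r'$, and then
\begin{equation}
\fl {\rm Prob}(r\in S,\ r'\notin S)=(1-k/N)^M-(1-2k/N)^M\to\sigma(1-\sigma)\;.
\end{equation}
With $r'=u-r$ there are at most $2^\nu k^2$ exceptional $r$. Hence $\langle g(u)\rangle\to\sigma(1-\sigma)$, uniformly in $u$.

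McDiarmid's inequality \cite{mcdiarmid} states that if a function of $M$ independent variables changes by at most $\delta$ when any one variable is changed, then it deviates from its mean by $\epsilon$ or more with probability at most $2\exp[-2\epsilon^2/(M\delta^2)]$. The number $Ng(u)$ counts those of the disjoint pairs $\{r,u-r\}$ that have exactly one member in $S$. Moving an atom alters $S$ in at most $2k$ pixels, so we may take $\delta=2k/N$. Summing over the $N$ values of $u$,
\begin{equation}
\fl {\rm Prob}\Big(\max_u|g(u)-\langle g(u)\rangle|\geq\epsilon\Big)\leq
2N\exp\Big(-\frac{\epsilon^2N^2}{2k^2M}\Big)\to0\;.
\end{equation}
Since $0\leq g\leq1$, equations (\ref{abS}) and (\ref{wS}) now give
\begin{equation}\label{limits}
\langle a\rangle\to\frac\sigma2\;,\qquad\langle b\rangle\to\frac{1-\sigma}{2}\;,\qquad
\langle w\rangle\to\frac{\sigma(1-\sigma)}{4}\;.
\end{equation}
These are the limits of (\ref{ab}) and (\ref{product}) for $t_1=\sigma$, $t_2=\frac12$. The phases were allowed to depend on the atomic positions in any way, so the atoms need not be equal.

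\section{Optimal parameters}
For random subspaces, put $\alpha_1:=\lambda t_1(1-t_2)$ and $\alpha_2:=\lambda t_2(1-t_1)$. By (\ref{product}), the averaged equations (\ref{normal}) reduce to $x-\alpha_2y=1-\beta\alpha_2$ and $y-\alpha_1x=1+\beta\alpha_1$. {\em In every dimension $n\geq2$, for all $0<t_1,t_2<1$ and $\beta\neq0$, the unique minimizer of $\langle\|d_\perp\|^2\rangle$ is therefore}
\begin{equation}\label{final}
\fl \gamma_1^{\rm opt}=-\frac{1+\alpha_1+\beta\alpha_1(1-\alpha_2)}{\beta(1-\alpha_1\alpha_2)}\;,\qquad
\gamma_2^{\rm opt}=\frac{1+\alpha_2-\beta\alpha_2(1-\alpha_1)}{\beta(1-\alpha_1\alpha_2)}\;.
\end{equation}
When $n\to\infty$ with $t_1\to\sigma\in(0,1)$ and $t_2\to\frac12$, we have $\alpha_1\to\sigma/2$ and $\alpha_2\to(1-\sigma)/2$. Multiplying numerators and denominators by 4 gives (\ref{main}), which completes the proof.

The optimal parameters of the atomic ensemble also converge to (\ref{main}). Indeed, the limits (\ref{limits}) are the same as for random subspaces, they satisfy $a,b>w$, and (\ref{opt}) is continuous there.

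The remaining formulas of Section 6 of \cite{elser2} follow by substitution. In the overconstrained case $t_\perp\to\sigma+\frac12$, and inserting (\ref{limits}) into (\ref{min}) gives
\begin{eqnarray}
\min\langle\|d_\perp\|^2\rangle&\to\sigma+\frac{\sigma(1-\sigma)\,[3\beta^2+2(1-2\sigma)\beta-5]}{2(4-\sigma+\sigma^2)}\nonumber\\
&=\frac\sigma8(3+2\beta+3\beta^2)+\Or(\sigma^2)\;.
\end{eqnarray}
For random subspaces with a general $t_2=t_{\rm F}$, letting $n\to\infty$ and then $\sigma\to0$ gives $\alpha_1\to0$ and $\alpha_2\to t_{\rm F}$ in (\ref{final}), so that
\begin{equation}
\gamma_{\rm S}^{\rm opt}\to-\frac1\beta\;,\qquad
\gamma_{\rm F}^{\rm opt}\to\frac{1+t_{\rm F}(1-\beta)}{\beta}\;.
\end{equation}
At $t_{\rm F}=\frac12$ the second limit is $(3-\beta)/(2\beta)$.

\appendix
\section*{Appendix}
\setcounter{section}{1}
Reference \cite{elser2} also discusses, informally, a fixed support with $|S|=\sigma N$ and independent pixel values. It concludes that $\langle t_{12}\rangle=\sigma/2$ and $\langle t_{1212}\rangle=\sigma/4+\Or(\sigma^2)$ for $N\to\infty$. The first statement follows from (\ref{dict}) and (\ref{abS}), even without averaging. We show that the second is false in general.

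Let $S$ be a box that spans at most half the grid along each axis, and let the values $\rho_r$, $r\in S$, be independent real standard Gaussians. All Fourier moduli are then almost surely nonzero. Put $c(u):=\#\{r\in S\colon u-r\in S\}=|S|-Ng(u)$. By (\ref{dict}), (\ref{abS}) and (\ref{wS}),
\begin{equation}\label{t4}
t_{1212}=\frac\sigma4+\frac1{4N}\sum_uh(u)^2c(u)+\Or(N^{-1/2})\;.
\end{equation}
The self-convolution $p(u):=\sum_r\rho_r\rho_{u-r}$ vanishes unless $c(u)>0$, which holds for at most $2^\nu|S|$ values of $u$. At most one $r\in S$ satisfies $2r=u$, so Wick's formula gives $\langle p(u)^2\rangle\leq2c(u)+1\leq3c(u)$ for these $u$. Each Fourier component of $\rho$ is normal to its circle, so $\pi_{\rm F}\rho=0$, and (\ref{piF}) gives $\sum_uh(u)p(u)=\sum_r\rho_r^2$. Averaging and applying the Cauchy--Schwarz inequality,
\begin{equation}
\fl |S|^2\leq\Big\langle\sum_uh(u)^2c(u)\Big\rangle\sum_{c(u)>0}\frac{\langle p(u)^2\rangle}{c(u)}
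\leq3\cdot2^\nu|S|\,\Big\langle\sum_uh(u)^2c(u)\Big\rangle\;.
\end{equation}
With (\ref{t4}) this yields
\begin{equation}
\langle t_{1212}\rangle\geq\frac\sigma4+\frac{\sigma}{12\cdot2^\nu}-\Or(N^{-1/2})\;.
\end{equation}
For this ensemble the departure from the random matrix value is thus of first order in $\sigma$.

\end{document}
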